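# Asymptotically Best Diagonal Scalings in the Preconditioned HSS Method for Finite Element Approximations of Convection-Diffusion Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned Hermitian/Skew-Hermitian splitting (PHSS) method for $\operatorname{div}(-a\nabla u+\beta u)=f$ can be used with a Laplacian scaled by the diagonal of the diffusion matrix. We determine when this is asymptotically the best of all diagonal scalings, as measured by the condition number in the PHSS convergence bound. The setting is that of linear elements on shape-regular triangulations of a polygon, with Lipschitz coefficients, $a>0$ and $\operatorname{div}\beta\ge0$. The least attainable condition number has a limit that does not depend on the meshes. Scaling by the nodal values of $a$ attains it if and only if $\Delta\sqrt a/\sqrt a+\operatorname{div}\beta/(2a)$ does not change sign. Scaling by the matrix diagonal attains it if and only if, in addition, an explicit mesh tensor annihilates $\nabla a$. When it does not, the mesh leaves a trace in the limit spectrum: the outliers solve a quadratic eigenvalue problem and approach $1$ from both sides at the exact rate $j^{-1/2}$. On randomly perturbed uniform meshes this happens almost surely for every nonconstant $a$.

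## 1. Introduction

We consider the linear Finite Element (FE) discretization, on a planar polygon $\Omega$, of

$$
\operatorname{div}(-a\nabla u+\beta u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}
$$

Russo and Tablino Possio [17] solve the resulting systems by the PHSS method [2, 3] with the preconditioner $D^{1/2}L_nD^{1/2}$. Here $L_n$ is the discrete Laplacian, and $D=D_n(a)$ is the diagonal of the diffusion matrix divided by that of $L_n$. For $a\in C^2$ and uniform meshes they prove spectral equivalence and a proper cluster at $1$. Their experiments give nearly the same iteration counts on unstructured meshes.

Every positive diagonal $D$ gives a preconditioner of the same cost. It is therefore natural to ask whether $D_n(a)$ is the best choice, and whether the answer depends on the mesh. We measure a scaling by the condition number of the preconditioned Hermitian part, which determines the PHSS bound. For Lipschitz coefficients with $a>0$ and $\operatorname{div}\beta\ge0$, and shape-regular meshes, the answer involves two objects. One is the distribution

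$$
W=\frac{\Delta\sqrt a}{\sqrt a}+\frac{\operatorname{div}\beta}{2a}. \tag{1.2}
$$

The other is a positive semidefinite matrix field $\Sigma$, which depends only on the meshes and always exists along a subsequence. We prove the following.

- The infimum of the condition number over all diagonal scalings converges to a limit independent of the meshes (Theorem 5.3).
- The nodal values of $a$ attain this limit if and only if $W\ge0$ or $W\le0$. In that case every asymptotically best scaling tends, after normalization, to a multiple of $a$. Otherwise none does (Theorem 5.4).
- $D_n(a)$ attains the limit if and only if $W$ does not change sign and $\Sigma\nabla a=0$ (Corollary 5.5).
- With $D_n(a)$, the preconditioned matrices converge in norm, up to isometries, to an explicit operator containing $\Sigma$. This gives the limits of all outliers and of the PHSS spectral radius (Theorems 4.2 and 4.5, Corollary 4.3).

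The mesh enters because $D_n(a)$ samples $a$ slightly away from the nodes. The sampling error is $O(h)$, but its discrete gradient can be of order one. It then couples smooth functions with oscillations on the scale of the mesh.

The substitution $v=\sqrt a\,u$, and with it the nodal scaling and the potential $\Delta\sqrt a/\sqrt a$, was used by Concus and Golub [6]. Best scalings of the Laplacian were studied by Greenbaum and Rodrigue [12] and by Greenbaum [11]. Greenbaum proved that for a piecewise constant discontinuous coefficient the best scaling is, in the limit, the identity. For smooth coefficients she reported numerical evidence that it is close to the one read from the matrix diagonal. We know of no earlier proof or disproof of this observation, and Theorem 5.4 says exactly when it holds asymptotically. The classical problem of the best purely diagonal preconditioner [7, 15] is different, and its convex formulation does not carry over directly.

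Clustering for $D_n(a)$ was established on structured meshes in [18, 19, 17] and on equilateral ones in [16]. The same preconditioner has recently been adopted in FFT-based homogenization [14]. These works bound the outliers but do not identify their limits. Mesh-independent bounds for compact perturbations of the identity are given in [1, 8], and the unscaled Laplacian is analyzed in [9]. The additional term found here is analogous to the "strange term" of Cioranescu and Murat [5], although it is produced by the preconditioner and not by the domain.

Section 2 fixes the discretization and recalls the PHSS bound. Section 3 introduces the scalings and two preliminary lemmas. Section 4 contains the spectral analysis, and section 5 the optimization over all scalings. Section 6 computes $\Sigma$ for structured and unstructured meshes, and section 7 discusses costs and remaining questions.

## 2. Finite Element approximation and PHSS method

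Throughout, $\Omega\subset\mathbb R^2$ is a bounded connected polygon with Lipschitz boundary, and

$$
a,\ \beta\ \text{ are Lipschitz on }\overline\Omega,\qquad a\ge a_0>0,\qquad \operatorname{div}\beta\ge0. \tag{2.1}
$$

We fix a sequence $\{\mathcal T_h\}$ of conforming triangulations with $h=\max_K h_K\to0$, where $h_K=\operatorname{diam}K$. It is *shape-regular*, meaning that all angles are bounded away from zero. Quasi-uniformity is not required.

Let $V_h\subset H_0^1(\Omega)$ be the space of linear elements. Its interior nodes are $x_1,\dots,x_n$, $n=n(h)$, with basis functions $\varphi_i$ whose supports (patches) have diameters $h_i$. Then $h_i$ is comparable to $h_K$ whenever $x_i\in K$. The nodal interpolant is $I_h$. We write $\|\cdot\|$ for the $L^2$ norm, $(v,w)_1=\int\nabla v\cdot\nabla w$ and $|v|_1=\|\nabla v\|$. Spaces are real, and are complexified for spectra of nonsymmetric operators.

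The system matrix is

$$
(A_n(a,\beta))_{ij}=\int_\Omega (a\nabla\varphi_j-\beta\varphi_j)\cdot\nabla\varphi_i .
$$

We put $A_n=A_n(a,\beta)$ and $L_n=A_n(1,0)$. The symmetric and skew-symmetric parts of $A_n$ are $H_n$ and $S_n$. By (2.1), $H_n$ is positive definite.

For a symmetric positive definite $P_n$ and $\alpha>0$, the PHSS iteration for $A_n\mathbf u=\mathbf f$ is

$$
\begin{aligned}
(\alpha P_n+H_n)\mathbf u^{k+1/2}&=(\alpha P_n-S_n)\mathbf u^k+\mathbf f,\\
(\alpha P_n+S_n)\mathbf u^{k+1}&=(\alpha P_n-H_n)\mathbf u^{k+1/2}+\mathbf f .
\end{aligned}
$$

Its iteration matrix $M_n(\alpha)$ is similar to $\Gamma_\alpha(P_n^{-1/2}A_nP_n^{-1/2})$. Here, for an operator $T$ with symmetric part $H$ and skew part $S$,

$$
\Gamma_\alpha(T)=(\alpha I+S)^{-1}(\alpha I-H)(\alpha I+H)^{-1}(\alpha I-S).
$$

**Theorem 2.1** ([3]). *The spectral radius $\varrho(M_n(\alpha))$ is at most $\max|\alpha-\lambda|/(\alpha+\lambda)$, where $\lambda$ runs over the eigenvalues of $P_n^{-1}H_n$. The minimum of this bound over $\alpha$ is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa$ is the ratio of the extreme eigenvalues.*

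## 3. Preconditioning strategies

For a positive diagonal matrix $D$, set

$$
P_n(D)=D^{1/2}L_nD^{1/2},\qquad 
\kappa_n(D)=\frac{\lambda_{\max}(P_n(D)^{-1}H_n)}{\lambda_{\min}(P_n(D)^{-1}H_n)},\qquad 
\kappa_n^*=\inf_D\kappa_n(D).
$$

**Definition 3.1.** A sequence $\{D_n\}$ is *asymptotically best* if $\kappa_n(D_n)/\kappa_n^*\to1$.

The two candidates are the scaling of [17] and the nodal scaling:

$$
D_n(a)=\operatorname{diag}(A_n(a,0))\,\operatorname{diag}(L_n)^{-1},\qquad 
D_n^{\rm nod}=\operatorname{diag}(a(x_i)).
$$

Put $b=\nabla a/(2a)$, $\gamma=\beta/a$ and $c=|b|^2+\operatorname{div}\beta/(2a)$. The bilinear form of (1.1), evaluated at $v/\sqrt a$ and $w/\sqrt a$, is

$$
\mathcal B(v,w)=\int_\Omega(\nabla v-(b+\gamma)v)\cdot(\nabla w-bw).
$$

Its symmetric part is

$$
\mathcal H(v,w)=(v,w)_1+\langle W,vw\rangle,\qquad 
\langle W,\phi\rangle=\int_\Omega(c\phi-b\cdot\nabla\phi).
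$$

The last formula is the meaning of (1.2), and $W\ge0$ means that $\langle W,\phi\rangle\ge0$ for all nonnegative test functions. We write $\mathcal H(v)=\mathcal H(v,v)$. Since $\mathcal H(v)\ge a_0|v/\sqrt a|_1^2$, the form $\mathcal H$ is an equivalent inner product on $H_0^1$. The form $\langle W,vw\rangle$ is compact by Rellich's theorem.

For a positive Lipschitz function $E$ on $\overline\Omega$, let $\kappa(E)$ be the ratio of the supremum to the infimum of $\mathcal H(Ev)/|v|_1^2$ over $H_0^1\setminus\{0\}$. Define

$$
\kappa^*=\inf_E\kappa(E). \tag{3.1}
$$

For $E=1$, call the supremum $\lambda_+$ and the infimum $\lambda_-$. Compactness gives $0<\lambda_-\le1\le\lambda_+$.

**Lemma 3.2.** *We have $\lambda_+=1$ if and only if $W\le0$, and $\lambda_-=1$ if and only if $W\ge0$. If $\lambda_\pm\ne1$, then it is a simple isolated eigenvalue of $\mathcal H$ relative to $(\cdot,\cdot)_1$. It has an eigenfunction $v_\pm$ with $|v_\pm|_1=1$ that is continuous and positive in $\Omega$, and*

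$$
\mathcal H(v_\pm,w)=\lambda_\pm(v_\pm,w)_1=\frac{\lambda_\pm}{\lambda_\pm-1}\langle W,v_\pm w\rangle,\qquad w\in H_0^1. \tag{3.2}
$$

*Proof.* The square root of a nonnegative test function is Lipschitz, and test functions are dense in $H_0^1$. This gives the first claim.

If $\lambda_\pm\neq1$, it is an isolated eigenvalue by compactness, and its eigenfunctions satisfy (3.2). If $v$ is one of them, then $|v|$ has the same Rayleigh quotient and is also an eigenfunction. Equation (3.2) is an elliptic equation in divergence form with bounded coefficients. Its weak solutions are continuous, and its nonzero nonnegative solutions are positive by Harnack's inequality [10, Theorems 8.20 and 8.22]. Thus no eigenfunction vanishes at a point of $\Omega$, which also proves simplicity. ∎

**Lemma 3.3.** *If $g_h$ is continuous and piecewise linear with $\|\nabla g_h\|_\infty\le C$, then $|I_h(g_hv)-g_hv|_1\le C'h|v|_1$ for $v\in V_h$. If $g$ is Lipschitz, then $\nabla I_hg\to\nabla g$ in $L^4$, and $|I_h(gv)-gv|_1=o(1)|v|_1$ uniformly in $v\in V_h$.*

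*Proof.* On each triangle, $g_hv$ is a quadratic whose Hessian has norm at most $2|\nabla g_h||\nabla v|$. The first claim follows from the local interpolation estimate.

By shape regularity, $\nabla I_hg$ is uniformly bounded. It tends to $\nabla g$ at each point of differentiability of $g$ that lies on no mesh edge, hence in $L^4$. Finally, $I_h(gv)=I_h((I_hg)v)$ and

$$
|(I_hg-g)v|_1\le Ch|v|_1+\|\nabla(I_hg-g)\|_{L^4}\|v\|_{L^4}.
$$

The embedding $H_0^1\subset L^4$ concludes the proof. ∎

Every positive diagonal matrix can be written as $D=\operatorname{diag}(a(x_i)/E_i^2)$ with $E_i>0$. Let $E_h$ be the piecewise linear function equal to $E_i$ at $x_i$ and to $1$ at the boundary nodes. To a vector $\mathbf u$ we associate

$$
u_h=\sum_iu_i\varphi_i,\qquad v=\sum_iD_{ii}^{1/2}u_i\varphi_i .
$$

Then $u_h=I_h(a^{-1/2}I_h(E_hv))$ and $\mathbf u^TH_n\mathbf u=\mathcal H(\sqrt a\,u_h)$. Lemma 3.3 with $g=a^{-1/2}$ gives

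$$
\mathbf u^TP_n(D)\mathbf u=|v|_1^2,\qquad 
\mathbf u^TH_n\mathbf u=(1+o(1))\,\mathcal H(I_h(E_hv)), \tag{3.3}
$$

uniformly in both $\mathbf u$ and $D$.

## 4. Spectral analysis in the case of shape-regular meshes

This section concerns scalings of the form

$$
D_n=\operatorname{diag}(a(x_i)e^{2\eta_i}),\qquad |\eta_i|\le Ch_i. \tag{4.1}
$$

Put $\eta_h=\sum\eta_i\varphi_i$ and $\xi_h=\nabla\eta_h$. The fields $\xi_h$ are uniformly bounded, and they tend weak-\* to zero in $L^\infty$ because $\eta_h\to0$ uniformly. We say that the sequence has *defect* $\tau\ge0$ if $|\xi_h|^2\to\tau^2$ weak-\* in $L^\infty$. The nodal scaling has defect zero.

To compute the defect of $D_n(a)$, define

$$
\mathbf m_i=\frac{\int(x-x_i)|\nabla\varphi_i|^2\,dx}{\int|\nabla\varphi_i|^2\,dx},\qquad 
G_h=\sum_{i=1}^n\mathbf m_i\nabla\varphi_i^T .
$$

The $2\times2$ matrix fields $G_h$ are uniformly bounded. The *mesh tensor* $\Sigma$ is the weak-\* limit of $G_hG_h^T$. It exists along a subsequence, and whenever $\Sigma$ appears we assume that such a subsequence has been selected.

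**Lemma 4.1.** *The sequence $\{D_n(a)\}$ has the form (4.1), with defect given by $\tau^2=b^T\Sigma\,b$.*

*Proof.* The $i$th entry of $D_n(a)$ is the mean of $a$ for the probability measure $|\nabla\varphi_i|^2dx/|\varphi_i|_1^2$. This measure is supported in the patch of $x_i$ and has barycenter $x_i+\mathbf m_i$. In particular $|\eta_i|\le Ch_i$.

Let $x$ be a point of differentiability of $a$ lying on no mesh edge, and let $K\ni x$. Expanding $a$ at $x$ gives $\eta_i=b(x)\cdot\mathbf m_i+o(h_K)$ for each interior node $x_i\in K$. Hence $\xi_h-G_h^Tb\to0$ almost everywhere and boundedly, and the claim follows. ∎

On the Hilbert space $\mathcal X=H_0^1\times L^2$, with squared norm $|v|_1^2+\|s\|^2$, define the operator $\mathcal A$ by

$$
(\mathcal A(v,s),(w,t))_{\mathcal X}=\mathcal B(v,w)+\int_\Omega(s-\tau v)(t-\tau w). \tag{4.2}
$$

Its symmetric part $\mathcal R$ is coercive, and $\mathcal A-I$ is compact. The second component will represent the amplitude of an oscillation with gradient parallel to $\xi_h$.

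**Theorem 4.2.** *Let $\{D_n\}$ have the form (4.1) and defect $\tau$, and let $P_n=P_n(D_n)$. There are linear isometries $U_n:\mathbb R^n\to\mathcal X$ such that*

$$
U_n\big(P_n^{-1/2}A_nP_n^{-1/2}-I\big)U_n^*\longrightarrow\mathcal A-I\quad\text{in operator norm.}
$$

*Proof.* We identify $\mathbb R^n$ isometrically with $(V_h,|\cdot|_1)$ through $P_n^{1/2}\mathbf u\mapsto v$. Let $\mathcal K_h$ be the bilinear form of $P_n^{-1/2}A_nP_n^{-1/2}-I$ on $V_h$. All error terms below are uniform for $|v|_1,|w|_1\le1$.

*Step 1: expansion of the form.* We have $u_h=I_h(g_hv)$, where $g_h$ has nodal values $a(x_i)^{-1/2}e^{-\eta_i}$, with $\eta_i=0$ at boundary nodes. For a vertex $x_i$ of $K$ and $x\in K$,

$$
a(x_i)^{-1/2}(e^{-\eta_i}-1)=-a(x)^{-1/2}\eta_i+O(h_K^2).
$$

Hence $\nabla g_h=\nabla I_h(a^{-1/2})-a^{-1/2}\xi_h+O(h)$, while $\sqrt a\,g_h=1+O(h)$. By Lemma 3.3,

$$
\sqrt a\,u_h=v+o(1),\qquad \sqrt a\,\nabla u_h=\nabla v-(b+\xi_h)v+o(1)\quad\text{in }L^2 .
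$$

The form of the preconditioned matrix is therefore

$$
\mathcal B(v,w)-\int\xi_h\cdot(w\nabla v+v\nabla w)+\int\big(|\xi_h|^2+(2b+\gamma)\cdot\xi_h\big)vw+o(1).
$$

The products $vw$ range over a relatively compact subset of $L^1$, so the last integral tends uniformly to $\int\tau^2vw$. With the compact form $\mathcal K_0(v,w)=\mathcal B(v,w)-(v,w)_1+\int\tau^2vw$, we obtain

$$
\mathcal K_h(v,w)=\mathcal K_0(v,w)-\int\xi_h\cdot(w\nabla v+v\nabla w)+o(1). \tag{4.3}
$$

The form of $\mathcal A-I$ is

$$
\mathcal K((v,s),(w,t))=\mathcal K_0(v,w)-\int\tau(ws+vt).
$$

*Step 2: a finite-dimensional model.* Fix $\varepsilon>0$. By compactness, there is a finite-dimensional space $F\subset C_c^\infty(\Omega)$ whose orthogonal projection $\Pi$ in $H_0^1$ satisfies, on the unit ball,

$$
\|v-\Pi v\|\le\varepsilon,\qquad |\mathcal K_0(v,w)-\mathcal K_0(\Pi v,\Pi w)|\le\varepsilon .
$$

Let $Y=F\times\tau F\subset\mathcal X$, with orthogonal projection $\Pi_Y$. Since $\tau\Pi w\in\tau F$, on the unit ball of $\mathcal X$ we have

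$$
\mathcal K(y,z)=\mathcal K(\Pi_Yy,\Pi_Yz)+O(\varepsilon). \tag{4.4}
$$

The constants in $O(\varepsilon)$ do not depend on $F$.

Let $F'$ be a complement in $F$ of the kernel of $g\mapsto\tau g$. Define $J_h:Y\to V_h$ by

$$
J_h(f,\tau g)=I_hf+I_h(\eta_hg),\qquad f\in F,\ g\in F'.
$$

Since $\eta_ig(x_i)=\eta_ig(x)+O(h_K^2)$ on $K$,

$$
\nabla J_h(f,\tau g)=\nabla f+g\,\xi_h+o(1)\quad\text{in }L^2. \tag{4.5}
$$

This remains true for every $g\in F$, because $\|g\xi_h\|\to\|\tau g\|=0$ on the kernel. The squared norm of the right side tends to $|f|_1^2+\|\tau g\|^2$, so $J_h^*J_h\to I$ on $Y$. Replacing $J_h$ by $J_h(J_h^*J_h)^{-1/2}$ for small $h$, we may assume that $J_h$ is an isometry satisfying (4.5).

*Step 3: comparison.* For $v\in V_h$ write $J_h^*v=(\hat v,s_v)$. Testing (4.5) with $\nabla v$ gives

$$
\hat v=\Pi v+o(1),\qquad \int\tau g\,s_v=\int g\,\xi_h\cdot\nabla v+o(1),
$$

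uniformly for $g$ in the unit ball of $F$. With $g=\Pi w$ this yields

$$
\int w\,\xi_h\cdot\nabla v=\int\tau\hat w s_v+O(\varepsilon)+o(1).
$$

By (4.3), $\mathcal K_h(v,w)=\mathcal K(J_h^*v,J_h^*w)+O(\varepsilon)+o(1)$.

Let $U_n$ equal $J_h^{-1}$ on $J_hY$, and let it map the orthogonal complement of $J_hY$ isometrically into the infinite-dimensional space $Y^\perp$. Then $J_h^*U_n^*=\Pi_Y$. By (4.4), the operators in the statement differ by $O(\varepsilon)+o(1)$ in norm. Letting $\varepsilon$ tend to zero sufficiently slowly with $h$ concludes the proof. ∎

Let $\lambda_1^+\ge\lambda_2^+\ge\cdots$ be the eigenvalues of $\mathcal R$ above $1$, and $\lambda_1^-\le\lambda_2^-\le\cdots$ those below $1$. They are counted with multiplicity, and a finite list is continued by the value $1$. If $\tau=0$, then $\lambda_1^\pm=\lambda_\pm$.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, for each fixed $j$ the $j$th largest and the $j$th smallest eigenvalue of $P_n^{-1}H_n$ tend to $\lambda_j^+$ and $\lambda_j^-$. For each $\alpha>0$, $\varrho(M_n(\alpha))\to\varrho(\Gamma_\alpha(\mathcal A))$.*

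*Proof.* By Theorem 4.2, $\mathcal A$ is the norm limit of operators $T_n$ orthogonally equivalent to $P_n^{-1/2}A_nP_n^{-1/2}\oplus I$. The min-max principle gives the first claim for the symmetric parts of the $T_n$. Only boundedly many of their eigenvalues lie outside a given neighborhood of $1$, and $n\to\infty$. The identity summand therefore does not affect the limits.

Next, $\Gamma_\alpha(T_n)\to\Gamma_\alpha(\mathcal A)$ in norm. The limit is a compact perturbation of $\zeta I$, where $\zeta=(\alpha-1)/(\alpha+1)$. Take a small circle about $\zeta$ that avoids its spectrum. By norm convergence of the resolvents and Riesz projections [13, Chapter IV, §3], the eigenvalues outside this circle converge with their algebraic multiplicities. All other eigenvalues of $M_n(\alpha)$ lie inside the circle, and for large $n$ there is at least one. Shrinking the circle proves the second claim. ∎

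To describe the $\lambda_j^\pm$ we use Weyl's law with an indefinite weight. The *index* of a quadratic form is the largest dimension of a subspace on which it is negative definite. We write $q^\pm=\max(\pm q,0)$.

**Theorem 4.4** ([4]). *For real $q\in L^\infty(\Omega)$, the index of $|v|_1^2-t\int qv^2$ on $H_0^1(\Omega)$ is $\frac t{4\pi}\int q^++o(t)$ as $t\to+\infty$.*

**Theorem 4.5.** *The limit eigenvalues have the following properties.*

(i) *A number $\lambda\ne1$ is an eigenvalue of $\mathcal R$ if and only if*

$$
-\Delta v=\left(\frac{W}{\lambda-1}+\frac{\lambda\,\tau^2}{(\lambda-1)^2}\right)v \tag{4.6}
$$

*has a nonzero weak solution in $H_0^1$. The multiplicities agree.*

(ii) *For both signs,*

$$
\lim_{j\to\infty}\sqrt j\,|\lambda_j^\pm-1|=\Big(\frac1{4\pi}\int_\Omega\tau^2\Big)^{1/2}.
$$

*If $\tau=0$ and $W\in L^\infty$, then $j\,|\lambda_j^\pm-1|\to\frac1{4\pi}\int_\Omega W^\pm$.*

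(iii) *Each $\lambda_j^\pm$ is at least as far from $1$ as it is for zero defect. If $\tau\not\equiv0$, then $\lambda_1^+>\lambda_+$ and $\lambda_1^-<\lambda_-$.*

*Proof.* Write $\lambda=1+\mu$ and $y=(v,s)$. Completing the square in (4.2) gives

$$
-\mu^{-1}((\mathcal R-\lambda I)y,y)_{\mathcal X}=\mathcal Q_\mu(v)+\|s+\mu^{-1}\tau v\|^2,
$$

where

$$
\mathcal Q_\mu(v)=|v|_1^2-\frac{\langle W,v^2\rangle}{\mu}-\frac{1+\mu}{\mu^2}\|\tau v\|^2 .
$$

The map $(v,s)\mapsto(v,s+\mu^{-1}\tau v)$ is an isomorphism of $\mathcal X$. Comparing kernels proves (i). Comparing indices shows that the index $N(\mu)$ of $\mathcal Q_\mu$ counts the eigenvalues of $\mathcal R$ above $\lambda$ if $\mu>0$, and those below $\lambda$ if $\mu<0$.

For (ii), fix $\delta\in(0,1)$. Write $b=b_1+b_2$, with $b_1$ smooth and compactly supported, $b_2$ bounded, and $\|b_2\|\le\delta$. Then

$$
\langle W,v^2\rangle=\int(c+\operatorname{div}b_1)v^2-2\int v\,b_2\cdot\nabla v,
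$$

and so

$$
|\mu^{-1}\langle W,v^2\rangle|\le\delta|v|_1^2+\mu^{-2}\int(\delta^{-1}|b_2|^2+C_\delta|\mu|)v^2 .
$$

Put $r=\delta^{-1}|b_2|^2+\delta$, so that $\int r\le C\delta$. For small $|\mu|$, the form $\mathcal Q_\mu$ lies between the two forms

$$
(1\mp\delta)|v|_1^2-\mu^{-2}\int(\tau^2\pm r)v^2 .
$$

Applying Theorem 4.4 and then letting $\delta\to0$ gives $\mu^2N(\mu)\to\frac1{4\pi}\int\tau^2$ as $\mu\to0^\pm$. If $\tau=0$ and $W\in L^\infty$, the same theorem directly gives $|\mu|N(\mu)\to\frac1{4\pi}\int W^\pm$. Inverting these counting functions proves (ii).

For $\mu>-1$ the defect term in $\mathcal Q_\mu$ is nonpositive, so it cannot lower $N(\mu)$. This is the first claim of (iii). Now let $\tau\not\equiv0$. If $\lambda_\pm=1$, the strict inequality follows from (ii). Otherwise take $\mu=\lambda_\pm-1$. Since $v_\pm>0$,

$$
\mathcal Q_\mu(v_\pm)=-(1+\mu)\mu^{-2}\|\tau v_\pm\|^2<0,
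$$

and therefore $N(\mu)\ge1$. ∎

## 5. Optimization over all diagonal scalings

We now allow arbitrary positive diagonal matrices. Since $\kappa_n(D)$ is unchanged when $D$ is multiplied by a scalar, we normalize by

$$
\lambda_{\min}(P_n(D_n)^{-1}H_n)=1. \tag{5.1}
$$

The first lemma shows that a bounded condition number already forces compactness.

**Lemma 5.1.** *Assume (5.1) and $\kappa_n(D_n)\to\kappa<\infty$. A subsequence of $\{E_h\}$ converges in $L^2$ to some $E\in H^1_{\rm loc}(\Omega)$. Multiplication by $E$ and by $1/E$ is bounded on $H_0^1$, and*

$$
1\le E\le\sqrt\kappa,\qquad |v|_1^2\le\mathcal H(Ev)\le\kappa|v|_1^2\quad(v\in H_0^1). \tag{5.2}
$$

*Proof.* By (3.3),

$$
(1-o(1))|v|_1^2\le\mathcal H(I_h(E_hv))\le(\kappa+o(1))|v|_1^2,\qquad v\in V_h. \tag{5.3}
$$

Since $\|\varphi_i\|\le Ch|\varphi_i|_1$, we have $\mathcal H(\varphi_i)=(1+O(h))|\varphi_i|_1^2$. Taking $v=\varphi_i$ gives $1-o(1)\le E_i^2\le\kappa+o(1)$, uniformly in $i$.

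Taking $v=I_h\chi$, with $\chi\in C_c^\infty(\Omega)$ equal to $1$ near a given compact set, shows that $E_h$ is bounded in $H^1_{\rm loc}$. A subsequence therefore converges in $L^2(\Omega)$ to some $E\in H^1_{\rm loc}$ with $1\le E\le\sqrt\kappa$.

Let $w\in C_c^\infty(\Omega)$. For small $h$, the errors $I_h(E_h^{\pm1}w)-E_h^{\pm1}w$ are supported in a fixed compact set and bounded by $Ch(1+|\nabla E_h|)$. Thus $I_h(E_h^{\pm1}w)\to E^{\pm1}w$ in $L^2$. Use the upper bound in (5.3) with $v=I_hw$, and the lower bound with $v=I_h(w/E_h)$. Weak lower semicontinuity gives

$$
\mathcal H(Ew)\le\kappa|w|_1^2,\qquad |w/E|_1^2\le\mathcal H(w).
$$

Both inequalities extend to $H_0^1$ by density. Setting $w=Ev$ in the second completes (5.2). ∎

The limit $E$ is not known to be continuous, and plain mollification need not preserve both inequalities in (5.2). We rewrite each inequality as the nonnegativity of a Schrödinger form, and then truncate $E$ before mollifying it. The truncation follows the classical idea of Lebesgue and Courant for planar functions of finite Dirichlet integral.

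**Lemma 5.2.** *If $E$ and $\kappa$ are as in Lemma 5.1, then $\kappa^*\le\kappa$.*

*Proof. Step 1: reductions.* Fix $0<\ell_0<1$ and $\ell_1>\kappa$. Take $\varepsilon>0$ with $\ell_0<1-\varepsilon$ and $(1+\varepsilon)\kappa<\ell_1$. Approximating $b$ and $c$ in $L^4$ by test functions, we find $W_0\in C_c^\infty(\Omega)$ such that

$$
\mathcal H_0(v)=\int(|\nabla v|^2+W_0v^2)\quad\text{satisfies}\quad|\mathcal H_0(v)-\mathcal H(v)|\le\varepsilon\mathcal H(v).
$$

It suffices to construct a positive $\tilde E$, smooth on $\overline\Omega$, with

$$
\ell_0|v|_1^2\le\mathcal H_0(\tilde Ev)\le\ell_1|v|_1^2,\qquad v\in H_0^1(\Omega). \tag{5.4}
$$

Indeed, this gives $\kappa^*\le(1+\varepsilon)\ell_1/((1-\varepsilon)\ell_0)$, which can be made arbitrarily close to $\kappa$.

Choose a smooth compactly supported vector field $X$ that points strictly inward along every closed side of $\Omega$. For small $t>0$, the diffeomorphism $\Phi=\mathrm{id}+tX$ maps $\overline\Omega$ into $\Omega$. Composition with $\Phi$ changes $|\cdot|_1^2$ and $\mathcal H_0$ by factors $1+O(t)$. We replace $E$ by $E\circ\Phi$, which is defined on $\Omega'=\Phi^{-1}(\Omega)\supset\overline\Omega$. For small $t$ and some $\delta>0$,

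$$
(\ell_0+\delta)|v|_1^2\le\mathcal H_0(Ev)\le(\ell_1-\delta)|v|_1^2,\qquad v\in H_0^1(\Omega'). \tag{5.5}
$$

The values of $E$ still lie in $[1,\sqrt\kappa]$. Since multiplication by $E$ is bounded on $H_0^1(\Omega')$, we also have $\|v\nabla E\|\le C|v|_1$.

*Step 2: an identity.* For $\ell\in\{\ell_0,\ell_1\}$ put $g=|\ell-E^2|^{1/2}$, which is bounded away from zero, and $w=gv$. Expanding the gradients gives the pointwise identity

$$
\operatorname{sgn}(\ell-E^2)\big(\ell|\nabla v|^2-|\nabla(Ev)|^2-W_0E^2v^2\big)=|\nabla w|^2-q_\ell[E]\,w^2, \tag{5.6}
$$

where

$$
q_\ell[E]=\frac{\ell\,|\nabla E|^2}{(\ell-E^2)^2}+\frac{W_0E^2}{\ell-E^2}.
$$

We have $|w|_1\le C|v|_1+C\|v\nabla E\|\le C'|v|_1$. Hence (5.5) gives, for some $\delta'\in(0,1)$ and both values of $\ell$,

$$
\int q_\ell[E]\,w^2\le(1-\delta')|w|_1^2,\qquad w\in C_c^\infty(\Omega'). \tag{5.7}
$$

*Step 3: truncation.* Choose open sets with $\overline\Omega\subset\Omega_1\Subset\Omega_2\Subset\Omega'$. Let $\hat E\in H^1(\mathbb R^2)$ have compact support and equal $E$ on $\Omega_2$. We take a representative that is absolutely continuous, and agrees with its trace, on almost every horizontal and vertical line.

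Let $\theta_r^2$ be the supremum of $\int|\nabla\hat E|^2$ over all horizontal and vertical strips of width $r$. By absolute continuity of the integral, $\theta_r\to0$ as $r\to0$. In each strip $jr<x<(j+1)r$ and each strip $jr<y<(j+1)r$, choose one of the above lines along which $\int|\nabla\hat E|^2\le2\theta_r^2/r$.

These lines divide the plane into rectangles $R$ with sides shorter than $2r$. By the Cauchy–Schwarz inequality, the oscillation of $\hat E$ on each $\partial R$ is at most $C\theta_r$. For small $r$, the rectangles meeting $\Omega_1$ lie in $\Omega_2$. On each of them, let $E_r$ be the truncation of $E$ to the interval $[\min_{\partial R}E,\max_{\partial R}E]$.

Then $E-E_r\in H_0^1(R)$. Hence $E_r\in H^1(\Omega_1)$, and the Poincaré inequality on each $R$ gives $\|E-E_r\|_{L^2(\Omega_1)}\le Cr$. The values of $E_r$ lie in $[1,\sqrt\kappa]$. Its oscillation on any disc of radius $r$ in $\Omega_1$ is at most $C\theta_r$, since such a disc meets boundedly many rectangles.

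Almost everywhere, either $\nabla E_r=0$, or $E_r=E$ and $\nabla E_r=\nabla E$. Thus $q_\ell[E_r]\le q_\ell[E]+C|E-E_r|$. By (5.7) and the embedding $H_0^1\subset L^4$,

$$
\int q_\ell[E_r]\,w^2\le(1-\delta'+Cr)|w|_1^2,\qquad w\in C_c^\infty(\Omega_1). \tag{5.8}
$$

*Step 4: mollification.* Put $\tilde E=E_r*\rho_r$, where $\rho_r\ge0$ is a mollifier supported in the disc of radius $r$. For $x\in\overline\Omega$ and almost every $|y|<r$, we have $|\tilde E(x)-E_r(x-y)|\le C\theta_r$. The coefficients in $q_\ell$ are smooth functions of $E\in[1,\sqrt\kappa]$, and that of $|\nabla E|^2$ is positive. Jensen's inequality therefore gives

$$
q_\ell[\tilde E]\le(1+C\theta_r)\,q_\ell[E_r]*\rho_r+C'(\theta_r+r)\quad\text{on }\Omega .
$$

Apply (5.8) to the translates of $w\in C_c^\infty(\Omega)$ and average against $\rho_r$. For small $r$ we obtain $\int q_\ell[\tilde E]w^2\le|w|_1^2$. Identity (5.6), now applied to $\tilde E$, gives (5.4). ∎

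**Theorem 5.3.** *Under (2.1), for every shape-regular mesh sequence, $\kappa_n^*\to\kappa^*$. In particular, the limit does not depend on the meshes.*

*Proof.* Let $E$ be positive and Lipschitz, and take $E_i=E(x_i)$. By (3.3) and Lemma 3.3, the corresponding scaling has condition number at most $\kappa(E)+o(1)$. Thus $\limsup\kappa_n^*\le\kappa^*$.

Conversely, choose scalings along a subsequence with $\kappa_n(D_n)\to\liminf\kappa_n^*$. Lemmas 5.1 and 5.2 give $\kappa^*\le\liminf\kappa_n^*$. ∎

**Theorem 5.4.** *Assume (2.1), and let the meshes be shape-regular.*

(i) *If $W\ge0$ or $W\le0$, then $\kappa^*=\lambda_+/\lambda_-$ and the nodal scaling is asymptotically best. For every asymptotically best sequence $D_n=\operatorname{diag}(a(x_i)/E_i^2)$ normalized by (5.1), $E_h$ converges in $L^2$ to a constant.*

(ii) *Otherwise $\kappa^*<\lambda_+/\lambda_-$ and the nodal scaling is not asymptotically best. For a normalized asymptotically best sequence, no subsequence of $\{E_h\}$ converges in $L^2$ to a constant.*

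*Proof.* By Corollary 4.3, $\kappa_n(D_n^{\rm nod})\to\kappa(1)=\lambda_+/\lambda_-\ge\kappa^*$. Take a normalized asymptotically best sequence. By Theorem 5.3 and Lemma 5.1, every subsequence has a further subsequence with a limit $E$ satisfying (5.2) for $\kappa=\kappa^*$.

If $W=0$, then $\kappa^*=1$ and $E=1$.

Let $W\ge0$ and $W\ne0$, so that $\lambda_-=1<\lambda_+$. Put $z=(E-1)v_+\in H_0^1$. Both $v_+$ and $z$ are nonnegative, hence are $H^1$ limits of nonnegative test functions. Thus $\langle W,v_+z\rangle\ge0$, and $\mathcal H(v_+,z)\ge0$ by (3.2). Therefore

$$
\lambda_+\ge\kappa^*\ge\mathcal H(v_++z)\ge\lambda_++\mathcal H(z).
$$

It follows that $\kappa^*=\lambda_+$ and $z=0$, that is, $E=1$.

Let $W\le0$ and $W\ne0$, so that $\lambda_-<1=\lambda_+$. Put $z=(\sqrt{\kappa^*}/E-1)v_-\ge0$. Now (3.2) gives $(v_-,z)_1\ge0$, and

$$
1\ge\kappa^*\lambda_-=\mathcal H(E(v_-+z))\ge|v_-+z|_1^2\ge1+|z|_1^2 .
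$$

Thus $\kappa^*=1/\lambda_-$ and $E=\sqrt{\kappa^*}$. In each of the three cases the limit is unique, so the whole sequence converges. This proves (i).

In case (ii), $\lambda_-<1<\lambda_+$, and both are simple isolated eigenvalues. For $\psi\in C_c^\infty(\Omega)$, consider the forms $\mathcal H((1+t\psi)v,(1+t\psi)w)$. By perturbation theory for simple eigenvalues [13, Chapter VII], their extreme spectral points are differentiable at $t=0$, with derivatives $2\mathcal H(v_\pm,\psi v_\pm)$. From (3.2),

$$
\frac{d}{dt}\log\kappa(1+t\psi)\Big|_{t=0}=2\langle W,\psi\omega\rangle,\qquad 
\omega=\frac{v_+^2}{\lambda_+-1}+\frac{v_-^2}{1-\lambda_-}.
$$

The function $\omega$ is positive, continuous and in $H^1_{\rm loc}$. Since $W\neq0$, there is a test function $\phi$ with $\langle W,\phi\rangle\ne0$. Approximate $\phi/\omega$ in $H^1$ by test functions $\psi$ supported in a fixed compact set. Then $\psi\omega\to\phi$ in $W^{1,1}$, so $\langle W,\psi\omega\rangle\ne0$ for some $\psi$.

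A small $t$ of the appropriate sign now gives $\kappa^*\le\kappa(1+t\psi)<\kappa(1)$. Finally, a constant $E$ in (5.2) would imply $\kappa(1)\le\kappa^*$, a contradiction. ∎

We can now answer the question of the introduction.

**Corollary 5.5.** *Assume (2.1), and let the meshes be shape-regular with mesh tensor $\Sigma$. The scaling $D_n(a)$ is asymptotically best if and only if $W$ does not change sign and $\Sigma\nabla a=0$ almost everywhere. If $\Sigma\nabla a\not\equiv0$, its limiting condition number is strictly larger than that of the nodal scaling.*

*Proof.* By Lemma 4.1, Corollary 4.3 and Theorem 4.5(iii),

$$
\lim\kappa_n(D_n(a))=\lambda_1^+/\lambda_1^-\ \ge\ \lambda_+/\lambda_-\ \ge\ \kappa^* .
$$

The first inequality is an equality exactly when $b^T\Sigma b=0$ almost everywhere. As $\Sigma$ is positive semidefinite, this means $\Sigma\nabla a=0$. Theorems 5.3 and 5.4 settle the rest. ∎

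**Remark 5.6.** All these results also hold if the integrals are evaluated by the barycentric rule. That rule replaces $a$ and $\beta$ on each triangle by their values at its barycenter, which changes the bilinear form by $O(h)$ in norm. Each entry of $D_n(a)$ remains a mean of $a$ over the patch, for a measure with the same barycenter $x_i+\mathbf m_i$.

## 6. Examples on structured and unstructured meshes

If the patch of $x_i$, with its triangles, is centrally symmetric about $x_i$, then $\mathbf m_i=0$. Hence $\Sigma=0$ whenever the remaining patches cover an area tending to zero. This includes uniform and equilateral meshes, and repeated midpoint refinement of any fixed triangulation.

The three continuous test coefficients of [17] are $e^{x+y}$, $e^{x+|y-1/2|^{3/2}}$ and $e^{x+|y-1/2|}$, with $\beta=(x,y)^T$. They have convex logarithms, so $W=\Delta\log\sqrt a+c\ge0$. On the meshes just listed, $D_n(a)$ is therefore asymptotically best for all three.

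For other meshes we use an explicit formula. Consider a rectangular grid whose cells are cut from southwest to northeast. Let a node have its east, west, north and south neighbors at distances $p,q,r,s$. Counterclockwise from the east, its six triangles have weights $\int_K|\nabla\varphi_i|^2$ equal to

$$
\frac r{2p},\quad\frac p{2r},\quad\frac{q^2+r^2}{2qr},\quad\frac s{2q},\quad\frac q{2s},\quad\frac{p^2+s^2}{2ps}.
$$

Their barycenters, relative to the node, are one third of $(2p,r)$, $(p,2r)$, $(-q,r)$, $(-2q,-s)$, $(-q,-2s)$, $(p,-s)$. Summing gives

$$
\mathbf m_i=\frac{\Big(r-s+(p^2-q^2)(\frac1r+\frac1s),\ \ p-q+(r^2-s^2)(\frac1p+\frac1q)\Big)^T}{3\Big((r+s)(\frac1p+\frac1q)+(p+q)(\frac1r+\frac1s)\Big)}. \tag{6.1}
$$

**Example 6.1.** On $(0,1)^2$ take rows of height $k=1/(3N)$ and columns of alternating widths $2k$ and $k$. By (6.1), $\mathbf m_i=\pm k\,\mathbf e$ on alternate vertical lines, with $\mathbf e=(6,1)^T/27$. Away from the boundary, $G_hG_h^T$ equals $\mathbf e\mathbf e^T$ on the wide columns and $4\mathbf e\mathbf e^T$ on the narrow ones. Hence $\Sigma=2\mathbf e\mathbf e^T$.

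Let $a=e^{x+y}$ and $\beta=0$. Then $W=1/2$, and $D_n(a)$ has $\tau^2=49/1458$. By (4.6), the limit outliers are the numbers $1+\mu$, $\mu\neq0$, with

$$
\pi^2(j^2+l^2)\mu^2-(\tfrac12+\tau^2)\mu-\tau^2=0,\qquad j,l\ge1 .
$$

The table evaluates this formula, with $\tau=0$ for the nodal scaling. Since $\beta=0$, the bound of Theorem 2.1 is the exact convergence factor.

| Limit as $h\to0$ | $\lambda_{\min}$ | $\lambda_{\max}$ | Eigenvalues below $0.99$ | Eigenvalues above $1.01$ | Best PHSS factor |
|---|---|---|---|---|---|
| $D_n^{\rm nod}$ | 1 | 1.0253 | 0 | 3 | 0.0063 |
| $D_n(a)$ | 0.9701 | 1.0569 | 17 | 24 | 0.0214 |

The effect does not require a special pattern.

**Proposition 6.2.** *Fix $0<\delta\le1/10$. In the uniform $N\times N$ mesh of $(0,1)^2$, cut as above, displace each interior node by $\zeta_i/N$, where the $\zeta_i$ are independent and uniformly distributed in $[-\delta,\delta]^2$. Almost surely, as $N\to\infty$, the mesh tensor exists and is a constant positive definite matrix. Hence, almost surely, $D_n(a)$ is not asymptotically best for any nonconstant $a$ satisfying (2.1).*

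*Proof.* Each triangle keeps its orientation and at least $3/5$ of its area, so the meshes are shape-regular. For a displaced cell away from the boundary, put $Z=N^2\int_{\rm cell}G_hG_h^T$. This is a bounded continuous function of finitely many nearby $\zeta_i$, and it is the same function for all such cells and all $N$.

For a rectangle $R\subset\Omega$, the integral $\int_RG_hG_h^T$ equals $N^{-2}\sum Z+O(1/N)$, where the sum is over these cells originally in $R$. Distant cells are independent, so the entries of $N^{-2}\sum Z$ have variance $O(N^{-2})$. Chebyshev's inequality and the Borel–Cantelli lemma give almost sure convergence to $|R|\,\mathbb EZ$ for all rectangles with rational vertices. By uniform boundedness, $\Sigma=\mathbb EZ$.

Suppose $\mathbf e^T\Sigma\mathbf e=0$. By continuity, $\mathbf e^TZ\mathbf e=0$ for all admissible displacements. Thus $\mathbf e\cdot\mathbf m_i$ takes the same value at adjacent nodes away from the boundary, and hence at all such nodes. Comparison with a distant undisplaced patch shows that $\mathbf e\cdot\mathbf m_i=0$ for every admissible shape of the patch.

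Now use (6.1), first with $p=1+\delta$ and $q=r=s=1$, then with $r=1+\delta$ and $p=q=s=1$. The resulting vectors are nonzero multiples of $(4+2\delta,1)^T$ and $(1,4+2\delta)^T$. These are linearly independent, so $\mathbf e=0$. The last claim follows from Corollary 5.5. ∎

**Remark 6.3.** When $W$ changes sign, both scalings can miss the optimum by an arbitrarily large factor. For $a=e^{\sin Nx}$ and $\beta=0$, the choice $E=\sqrt a$ gives $\kappa^*\le e^2$. On the other hand, $\kappa(1)\ge\lambda_+\ge\|\nabla v-bv\|^2/|v|_1^2\to\infty$ as $N\to\infty$, for any fixed nonzero test function $v$.

## 7. Costs and perspectives

Forming $D_n^{\rm nod}$ takes $n$ evaluations of $a$, and applying the preconditioner costs the same as with $D_n(a)$. By Theorem 4.5(iii), the nodal scaling is never worse in the limit, eigenvalue by eigenvalue, for the Hermitian part. If $a\in C^2(\overline\Omega)$ and $\Sigma\nabla a\not\equiv0$, it improves the decay of the limit outliers from the exact order $j^{-1/2}$ to $O(j^{-1})$. If $W$ does not change sign, no other diagonal gives a smaller limiting condition number. Both scalings have bounded condition numbers, which is consistent with the stable iteration counts observed in [17].

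Three questions remain. When $W$ changes sign, (3.1) characterizes the optimum, but we have no closed formula for it. The grid argument in Lemma 5.2 is specific to two dimensions. Finally, for $\beta\ne0$ we have minimized the PHSS bound and not the spectral radius itself. Corollary 4.3 gives the limit of the latter for the scalings (4.1), and could serve as a starting point for that problem.
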